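# Separation and Completeness at Small Noise in Uncertainty-Aware Message Passing Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When node features are Gaussian, a message passing neural network (MPNN) assigns a distribution to every node, and nodes can be compared in Wasserstein distance. We ask how fast this distance can shrink with the noise level $\tau$ when the nodes are not isomorphic. First, we show that each such pair has an integer *separation order* $\kappa$. Every smooth MPNN separates the pair by $O(\tau^\kappa)$, and almost every sufficiently large standard MPNN attains this rate. Second, we prove that the resulting hierarchy collapses: $\kappa\le3$ for all non-isomorphic nodes, once the number of features is logarithmic in the maximum degree. Third, we identify the lower orders with color refinement, an adjacency algebra and, given enough features, a Terwilliger algebra. Order three does occur, and in high feature dimension only Gaussian noise needs it. The collapse is invisible to moments. On some $n$-node graphs of maximum degree seven, the embedding distributions are of order $\tau^3$ apart while their means and covariances agree up to $O(\tau^{n/4})$.

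## 1 INTRODUCTION

Message passing neural networks (MPNNs) compute the embedding of a node by repeatedly aggregating over neighborhoods. If the input features carry measurement noise, the embedding is random. Chernikova et al. (2026) study this setting with two tools. One is a Taylor expansion of the network, of order one or two, from which they obtain moments. The other is the Wasserstein distance between node distributions, through which they define discriminative power and the pseudometric $\mathrm{FCD}_p$.

Placing these tools side by side raises a question. *At which order of the Taylor expansion does the Wasserstein distance first tell two nodes apart?*

Order zero is the noiseless network, which is limited by color refinement. At the other end, random features are known to make MPNNs universal (Abboud et al., 2021). By analogy with the Weisfeiler–Leman hierarchy, one might expect infinitely many levels in between, with harder graphs requiring higher orders. We show that the hierarchy ends at order three.

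First, we reduce the question to the joint law of certain polynomials in the noise. Second, we recover the graph from the law of the cubic ones. Third, we describe what the lower degrees detect. Finally, we give examples of every order and show that moments obey no such bound.

**Contributions.**

- We determine the best small-noise rate at which smooth MPNNs separate two nodes, and show that generic weights attain it (Theorem 1).
- We prove that its exponent is $0$, $1$, $2$ or $3$ for all non-isomorphic nodes, given $O(\log\Delta)$ features at maximum degree $\Delta$ (Theorem 2). This is the main result.
- We characterize the lower exponents algebraically, and show that non-Gaussian noise lowers the bound to two in high dimension (Theorems 3 and 4).
- We show that three is optimal, and that comparing Gaussian fits can miss the true distance by an arbitrarily high power of $\tau$ (Theorem 5).

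After the definitions in Section 2, Sections 3 and 4 state the general results and Section 5 gives the examples. Earlier work is discussed in Section 6 and open questions in Section 7. All proofs are in the appendices.

## 2 BACKGROUND

**Rooted Graphs with Uncertain Features.** A rooted graph consists of a finite connected simple graph, a mean feature vector $x_v\in\mathbb R^f$ at every node, and a root. We compare rooted graphs $G,G'$ with disjoint node sets $V,V'$ and roots $r,r'$. Two nodes of one graph are compared by taking two copies of it. The roots are *isomorphic* if some bijection $V\to V'$ preserves edges, mean features and the root.

Let $n=|V|$ and $n'=|V'|$, and let $\Delta$ be the maximum degree of $G$. We work on $U=V\sqcup V'$, with block-diagonal adjacency matrix $A$ and mean features $x\in\mathbb R^{U\times f}$. The observed features are
$$x+\tau\xi,\qquad 0<\tau\le1,$$
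where $\xi$ has independent standard Gaussian entries. Columns, also called channels, are written $x^j$ and $\xi^j$. The entrywise product is $\circ$.

**Architectures.** A *smooth MPNN* $\Theta$ consists of finitely many layers
$$h_v^{(l+1)}=\phi_l\Big(h_v^{(l)},\sum_{u\sim v}\psi_l(h_v^{(l)},h_u^{(l)})\Big),\tag{1}$$
where $\phi_l,\psi_l$ are $C^\infty$ and each of their derivatives grows at most polynomially. This class contains the Simple Graph Convolution and graph convolutional networks (GCNs) with such activations, since an initial layer can compute degrees. A *standard MPNN* has layers
$$H^{(l+1)}=\sigma\big(H^{(l)}W_1^{(l)}+AH^{(l)}W_2^{(l)}+\mathbf 1b^{(l)\top}\big),\tag{2}$$
where $\sigma$ is moreover real analytic and not a polynomial. Examples are tanh, sigmoid, GELU and softplus. The embedding $\Theta_v$ is the whole last layer at $v$.

**Distance Between Nodes.** Fix $p\in[1,\infty)$. We write $W_p(Y,Z)$ for the $p$-Wasserstein distance between the laws of $Y$ and $Z$, and set
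$$d_\Theta(\tau)=W_p\big(\Theta_r(x+\tau\xi),\,\Theta_{r'}(x+\tau\xi)\big).$$
The pseudometric $\mathrm{FCD}_p$ is the case $\Theta(X)=S^LX$, where $S$ is the normalized adjacency matrix with self-loops. All asymptotics are for $\tau\to0$, with the graphs and the network fixed.

## 3 SEPARATION ORDER

**Definition 1.** The *separation order* of $r$ and $r'$ is
$$\kappa=\sup\{\alpha\ge0:\ d_\Theta(\tau)=O(\tau^\alpha)\text{ for every smooth MPNN }\Theta\}.$$

### 3.1 Node Polynomials

A *term* is a vector of polynomials in $\xi$, indexed by $U$, that is built from $\mathbf 1$, the $x^j$ and the $\xi^j$ by entrywise products and multiplications by $A$. Every term is homogeneous in $\xi$. Let $\mathcal T_k$ be the span of the terms of degree $k$, and let $\mathcal T_{\le k}=\mathcal T_0\oplus\dots\oplus\mathcal T_k$.

The roots *agree to degree $k$* if $(P_r)_{P\in\mathcal T_{\le k}}$ and $(P_{r'})_{P\in\mathcal T_{\le k}}$ have the same joint law.

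The *adjacency algebra* $\mathcal A$ is generated by $A$ and the matrices $\operatorname{diag}(t)$ with $t\in\mathcal T_0$. It is closed under transposition and preserves every $\mathcal T_k$.

### 3.2 The Exact Rate

**Theorem 1 (Exact Rate).** *The order $\kappa$ is the least integer $k$ such that the roots do not agree to degree $k$, and is $\infty$ if there is none. If $\kappa<\infty$, consider a standard MPNN whose depth and layer widths are all at least*
$$m=(n+n')\binom{(n+n')f+\kappa}{\kappa}.$$
*For Lebesgue-almost all weights and biases, $d_\Theta(\tau)\asymp\tau^\kappa$.*

Appendix A contains the proof. In particular, $\kappa$ does not depend on $p$. The proof shows that $\kappa$ is also the least order at which the Taylor polynomial of some network has different laws at the two roots. Hence $\mathrm{FCD}_p$ vanishes at every noise level when $\kappa\ge2$.

**Remark 1.** Theorem 1 holds with the same $\kappa$ for features $x+\tau\Gamma\xi$, where $\Gamma\in\mathcal A\otimes\mathbb R^{f\times f}$ is invertible. This covers the Gaussian Markov random fields of Chernikova et al. (2026). Their precision matrices $\Lambda$ lie in this algebra, and $\Lambda^{-1/2}$ is a polynomial in $\Lambda$.

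## 4 DISCRIMINATIVE POWER

### 4.1 Completeness at Order Three

**Theorem 2 (Collapse).** *Isomorphic roots have $\kappa=\infty$. Non-isomorphic roots have $\kappa\le\max\{n,2\}$ for every $f\ge1$. If*
$$f\ge\min\big\{2\lceil\log_2n\rceil+4,\ \ 6\log_2(\Delta+1)+10\big\},\tag{3}$$
*then non-isomorphic roots have $\kappa\le3$.*

Appendix B contains the proof. Under (3), two nodes that every smooth MPNN keeps within $o(\tau^3)$ of each other are isomorphic. By Theorem 1, a standard MPNN of polynomial size with Gaussian random weights almost surely separates any other given pair by at least a constant times $\tau^3$. For bounded degree, the required number of features does not grow with the graph.

The idea of the proof is as follows. A cubic statistic that is linear in some channels is Gaussian conditionally on the others. Its law reveals the law of its conditional variance, which is a sum of squares of quadratic polynomials. We thereby learn which systems of quadratic equations can be solved on the graph. A system with few unknowns per node suffices to specify the graph.

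### 4.2 The Lower Orders

Let $\rho=e_r+e_{r'}$ be the indicator of the roots. Let $\mathcal B$ be the algebra generated by $\mathcal A$ and the matrices $\operatorname{diag}(B\rho)$ with $B\in\mathcal A$. We write $M_V$ and $M_{V'}$ for the two diagonal blocks of $M\in\mathcal B$. For a distance-regular graph with constant features, $\mathcal A$ restricts to the Bose–Mesner algebra, and $\mathcal B$ restricts to the Terwilliger algebra at the root (Terwilliger, 1992).

**Theorem 3 (Lower Orders).**

1. *$\kappa\ge1$ if and only if color refinement, started from the mean features, gives $r$ and $r'$ the same stable color.*
2. *$\kappa\ge2$ if and only if $B_{rr}=B_{r'r'}$ for all $B\in\mathcal A$.*
3. *$\kappa\ge3$ if $\operatorname{tr}M_V=\operatorname{tr}M_{V'}$ for all $M\in\mathcal B$. The converse holds when $f\ge2n^2$.*

Appendix C contains the proof. Part 1 is the known noiseless result. The trace condition in part 3 yields a rotation of the noise that makes the second-order Taylor polynomials of all networks coincide at the two roots.

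### 4.3 The Role of Gaussian Noise

Such a rotation preserves the law of the noise because the noise is Gaussian. For other laws, the last level disappears.

**Theorem 4.** *Let the entries of $\xi$ be i.i.d. with a non-Gaussian law $\mu$ that has mean zero, variance one and finite moments of all orders. There is $f_0(\mu,n)$ such that non-isomorphic roots have $\kappa\le2$ whenever $f\ge f_0(\mu,n)$.*

Appendix D contains the proof.

## 5 EXPLICIT EXAMPLES

Nodes of different degrees have $\kappa=0$. The other three orders also occur in every feature dimension.

**Proposition 1.** *Give all nodes the same mean features. The triangular prism and $K_{3,3}$ have $\kappa=1$. The $4\times4$ rook's graph and the Shrikhande graph have $\kappa=2$.*

**Theorem 5 (Order Three and Moments).** *For every $f\ge1$ and every even $N\ge4$, there are two rooted graphs with $4N+1$ nodes and maximum degree seven such that:*

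1. *$\kappa=3$.*
2. *For every smooth MPNN, the means and covariances of the two root embeddings differ by $O(\tau^{N+2})$. The Gaussians with these moments are within $O(\tau^{N/2+1})$ in $W_2$.*

Appendix E proves both statements. Chernikova et al. (2026) evaluate moment propagation by the $W_2$ distance between Gaussians with given moments. Theorem 5 shows that this quantity cannot replace $d_\Theta$ as a measure of discriminative power, even when the moments are exact.

## 6 RELATED WORK

**Uncertainty and Separation.** Chernikova et al. (2026) prove that $\mathrm{FCD}_p$ bounds the discriminative power of the Simple Graph Convolution with one output nonlinearity. That architecture reaches only the first two of our four levels. Davidson and Dym (2025) use Hölder exponents to measure how well networks separate nearby deterministic inputs. Our exponent compares distributions.

**Random Node Features.** Noiseless MPNNs have the power of color refinement (Morris et al., 2019; Xu et al., 2019). Random features go further (Sato et al., 2021) and yield universality (Abboud et al., 2021), with approximation rates given by Gonon et al. (2026). These constructions use the noise as a node identifier at a fixed noise level, and they give no bound on the Taylor order. Nerem et al. (2026) prove limitations of Lipschitz networks as the graph grows.

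The closest work is that of Kanatsoulis and Ribeiro (2022, 2024). They show that variances of linear filters of white noise separate all graphs with different spectra, and they use higher moments to count small substructures. The spectral result belongs to our order one. Theorem 2 passes from graphs with different spectra to all connected graphs, at a fixed polynomial degree that Theorem 5 shows to be optimal.

**Techniques.** Appendix A uses the differentiation argument of Leshno et al. (1993) and genericity of analytic networks, as in Amir et al. (2023). Lemma 2 applies the counting method of Rosenfeld (2020), developed by Wanless and Wood (2022), to walk counts. Verbitsky and Zhukovskii (2023) use such counts as node labels. Rattan and Seppelt (2023) relate adjacency algebras to color refinement. The passage from traces to rotations goes back to Specht (1940), and Appendix D uses the identifiability principle of independent component analysis (Comon, 1994). The graphs in Theorem 5 are a version of those of Cai et al. (1992). Our parity argument for their moments resembles that of Roberson (2022) for homomorphism counts.

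## 7 CONCLUSION

With logarithmically many Gaussian features, the best rate at which smooth MPNNs separate two non-isomorphic nodes is $1$, $\tau$, $\tau^2$ or $\tau^3$, and all four rates occur. These results concern exponents. The constants depend on the graphs and weights and may be very small. The upper bounds apply to smooth GCNs, whereas the lower bounds use the self-connection in (2). We leave open whether an absolute constant can replace the right side of (3), and how many features the converse in Theorem 3(3) needs.

## A EXACT RATE

We prove Theorem 1. The only property of the noise used here is that all its moments are finite.

Fix $k$. Let $\mathcal R$ be the algebra of $U$-indexed vectors of polynomials in $\xi$, with monomials of degree above $k$ set to zero. Its dimension is $m_k=|U|\binom{|U|f+k}{k}$, and $\mathcal T_{\le k}$ is an $A$-invariant unital subalgebra of it. For a smooth map $\xi\mapsto h(\xi)\in\mathbb R^U$, the *jet* $[h]\in\mathcal R$ is its Taylor polynomial of order $k$ at zero. Jets of networks refer to the input $x+\xi$.

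If a smooth function $F$ is applied nodewise, then
$$[F(h^1,\dots,h^s)]=q([h^1],\dots,[h^s])\quad\text{for some polynomial }q.\tag{4}$$
Indeed, Hermite interpolation gives a polynomial $q$ that matches $F$ to order $k$ at the finitely many points $(h^1_v(0),\dots,h^s_v(0))$.

Likewise, a message function can be replaced by a polynomial. Summing one of its monomials over neighbors gives an expression $P\circ AQ$, with $P,Q$ products of coordinates of the previous layer. By induction, every coordinate of a smooth MPNN has its jet in $\mathcal T_{\le k}$. Taylor's theorem and polynomial growth give
$$\big\|\Theta_v(x+\tau\xi)-[\Theta]_v(\tau\xi)\big\|_{L^p}=O(\tau^{k+1}).\tag{5}$$

**Upper bound.** Each coordinate of $[\Theta](\tau\xi)$ lies in $\mathcal T_{\le k}$, because this space is graded. If the roots agree to degree $k$, then (5) gives $d_\Theta(\tau)=O(\tau^{k+1})$. In all cases, $d_\Theta(\tau)=O(1)$.

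**Generic networks span all jets.** Let $Y_0$ be the span of the jets $[x^j+\xi^j]$. Let $Y_{l+1}$ be the unital algebra generated by $Y_l+AY_l$. These spaces increase strictly until they stabilize, so they are constant from $l=m_k$ on.

The limit contains $x^j$. To see this, apply (4) to $x^j+\xi^j$ and a function that equals the constant $a$ near each entry $a$ of $x^j$. The limit therefore also contains $[\xi^j]$, and so it equals $\mathcal T_{\le k}$.

Take a standard MPNN with widths at least $m_k$. We claim that, for almost all parameters, the jets of layer $l$ span $Y_l$. Assume this for $l$. As the parameters of one neuron in the next layer vary, the jet $z$ of its preactivation ranges over $Z=\mathbb R\mathbf 1+Y_l+AY_l$. Its output jet $\sigma(z)$ lies in $Y_{l+1}$ by (4), and depends analytically on those parameters.

Suppose a linear functional $\lambda$ on $Y_{l+1}$ vanishes on all these output jets. Differentiating $\lambda(\sigma(b\mathbf 1+tz))$ exactly $j$ times at $t=0$ gives
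$$\sigma^{(j)}(b)\,\lambda(z^j)=0\qquad(b\in\mathbb R,\ z\in Z,\ j\ge0).$$
Since $\sigma$ is not a polynomial, $\lambda(z^j)=0$. These powers span $Y_{l+1}$ by polarization, so $\lambda=0$.

The zero set of a nonzero analytic function is null. Hence the neuron's jet avoids any given proper subspace of $Y_{l+1}$ for almost all parameters. Adding neurons one at a time and applying Fubini's theorem proves the claim.

**Lower bound.** Suppose the roots do not agree to degree $k$. Let $\mathbf P=(P^1,\dots,P^s)$ be a homogeneous basis of $\mathcal T_{\le k}$, so that $\delta=W_p(\mathbf P_r,\mathbf P_{r'})>0$. If the depth is at least $m_k$, the claim provides, for almost all parameters, a linear map $L$ on embeddings with $[L\Theta]=\mathbf P$.

The vector $\mathbf P_v(\xi)$ is obtained from $\mathbf P_v(\tau\xi)$ by a diagonal map of norm at most $\tau^{-k}$. Thus (5) gives
$$\|L\|\,d_\Theta(\tau)\ge W_p\big(\mathbf P_r(\tau\xi),\mathbf P_{r'}(\tau\xi)\big)-O(\tau^{k+1})\ge\delta\tau^k-O(\tau^{k+1}).$$
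Taking the least such $k$ proves the theorem. □

For Remark 1, the input jets still lie in $\mathcal T_{\le k}$. As before, the limit of the $Y_l$ contains the columns of $x$ and $[\Gamma\xi]$, and it is therefore $\mathcal A$-invariant. Since $\Gamma^{-1}$ is a polynomial in $\Gamma$, the limit contains the $[\xi^j]$. The rest of the proof is unchanged.

## B COMPLETENESS

### B.1 Sums and Supports

A *statistic of degree at most $k$* is a root value $P_r$ or a sum $\sum_{v\in V}P_v$, with $P\in\mathcal T_{\le k}$. Its counterpart on $G'$ uses $r'$ or $V'$.

**Lemma 1.** *Suppose the roots agree to degree $k\ge1$. Then $n=n'$, and $\mathcal A$ contains the block-diagonal matrix $J$ with two all-ones blocks. The statistics of degree at most $k$ have the same joint law on both graphs.*

*Proof.* The Laplacian $\operatorname{diag}(A\mathbf 1)-A$ lies in $\mathcal A$. So does the orthogonal projection $\Pi$ onto its kernel, which is a polynomial in it. By connectivity, $\Pi$ averages over each graph. The two root values of $\Pi\xi^1$ have variances $1/n$ and $1/n'$. Hence $n=n'$ and $J=n\Pi$. Finally, $\sum_{v\in V}P_v=(JP)_r$. □

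We also use the following *support principle*. Let $\omega$ be a standard Gaussian vector, and let $\Phi$ be continuous with $\|\Phi(\omega)\|\to\infty$ as $\|\omega\|\to\infty$. Then the image of $\Phi$ is closed and equals the support of the law of $\Phi(\omega)$. Two such maps with the same law therefore have the same image.

Below, $a$ ranges over the mean feature vectors of both graphs. The indicator of $\{v:x_v=a\}$ lies in $\mathcal T_0$ by interpolation.

### B.2 Identifiers from Few Labels

**Lemma 2.** *Let $K=\min\{n,3(\Delta+1)^3\}$. There are $c\in\{0,\dots,K-1\}^V$ and an integer polynomial $q$ such that $q(A_V)c$ has distinct entries.*

*Proof.* If $K=n$, use distinct labels and $q=1$. Otherwise put $M=\Delta+1\ge2$, so that $K=3M^3$. In this proof we write $A$ for $A_V$.

For distinct nodes $u,v$, put $D=\lceil\operatorname{dist}(u,v)/2\rceil$ and
$$L_{uv}=\operatorname{span}\{A^j(e_u-e_v):0\le j<D\}.$$
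This space has dimension $D$. Indeed, let $u=w_0,w_1,\dots$ be a shortest path to $v$. For $i,j<D$ we have $\operatorname{dist}(w_i,v)>j$. So the entry of $A^j(e_u-e_v)$ at $w_i$ is zero for $j<i$ and positive for $j=i$. Let $Z_{uv}$ be the union of the supports of the vectors in $L_{uv}$.

For $S\subseteq V$, call $c\in\{0,\dots,K-1\}^S$ *good* if it is not orthogonal to any space $L_{uv}$ with $Z_{uv}\subseteq S$. Restrictions of good labelings are good. Let $g(S)$ count the good labelings, so $g(\emptyset)=1$. We prove by induction on $|S|$ that
$$g(S)\ge2M^3\,g(S\setminus\{w\})\qquad(w\in S).\tag{6}$$

Consider the $K\,g(S\setminus\{w\})$ extensions to $S$ of good labelings of $S\setminus\{w\}$. An extension that is not good is orthogonal to some $L_{uv}$ with $w\in Z_{uv}\subseteq S$. Fix this pair.

In the matrix of the $D$ orthogonality equations, column $w$ is nonzero. It therefore belongs to a set $I\subseteq Z_{uv}$ of $D$ independent columns. The equations determine the labels on $I$ from the remaining labels, and those form a good labeling. By induction, the pair accounts for at most
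$$g(S\setminus I)\le(2M^3)^{1-D}g(S\setminus\{w\})$$
extensions.

One node of the pair is within distance $D-1$ of $w$, and the other is within distance $2D$ of the first. A ball of radius $j$ has at most $M^j$ nodes, so at most $M^{3D-1}$ pairs have a given $D$. Now (6) follows from
$$K-\sum_{D\ge1}M^{3D-1}(2M^3)^{1-D}=3M^3-2M^2\ge2M^3.$$

Thus $V$ has a good labeling $c$. The polynomials $\sum_{j<n}t^j(A^jc)_v$, for $v\in V$, are then pairwise distinct. Choose an integer $t$ at which their values are distinct, and put $q(X)=\sum_{j<n}t^jX^j$. □

### B.3 Proof of Theorem 2

An isomorphism couples the noise so that all root embeddings coincide, which gives $\kappa=\infty$. For the two bounds, we show that agreement to the stated degree forces an isomorphism, and then apply Theorem 1.

**Arbitrary $f$.** Suppose the roots agree to degree $k=\max\{n,2\}$. Let $y$ be the first channel on $V$, and consider the statistics
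$$y_r,\qquad y^\top A_Vy,\qquad\sum_{v:\,x_v=a}(y_v)^j\quad(0\le j\le k,\ \text{all }a).$$
Some of them sum to $\|y\|^2$, so Lemma 1 and the support principle apply.

Choose $y$ with entries algebraically independent over $\mathbb Q$. Some $y'\in\mathbb R^{V'}$ has the same statistics. By Newton's identities, there is a feature-preserving bijection $\pi:V\to V'$ with $y'_{\pi(v)}=y_v$. The first statistic gives $\pi(r)=r'$. The second equates two integer polynomials at an algebraically independent point, so $\pi$ preserves adjacency.

**Order three.** Assume (3), and suppose the roots agree to degree three. Take $K,c,q$ from Lemma 2 and put $\ell=\lceil\log_2K\rceil$. Condition (3) implies $f\ge2\ell+4$. We name $2\ell+4$ of the noise channels
$$\omega=(b^1,\dots,b^\ell,y,\tilde y)\qquad\text{and}\qquad\lambda^1,\dots,\lambda^{\ell+2}.$$

Fix real numbers $s,t$ that are algebraically independent over $\mathbb Q$. Define
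$$z=q(A)\sum_{j=1}^{\ell}2^{j-1}b^j\in\mathcal T_1$$
and the following elements of $\mathcal T_{\le2}$:
$$\begin{aligned}
g^j&=b^j\circ b^j-b^j\qquad(1\le j\le\ell),\\
g^{\ell+1}&=(s\mathbf 1-z)\circ y-\mathbf 1,\\
g^{\ell+2}&=(t\mathbf 1-z)\circ\tilde y-\mathbf 1.
\end{aligned}$$
Restricting all vectors to $V$, put
$$\Phi=\Big(\|\omega\|^2,\ z_r,\ y^\top A_V\tilde y,\ \Big(\sum_{v:\,x_v=a}y_v\Big)_a\Big),\qquad T=\sum_j\langle\lambda^j,g^j\rangle,\qquad R=\sum_j\|g^j\|^2.$$
Define $\Phi',T',R'$ on $V'$ in the same way.

*Step 1: recovering the law of $R$.* The statistic $T$ and the entries of $\Phi$ have degree at most three. By Lemma 1, $(\Phi,T)$ and $(\Phi',T')$ have the same law. Both $\Phi$ and $R$ are functions of $\omega$. Conditionally on $\omega$, the variable $T$ is centered Gaussian with variance $R$. For bounded measurable $F$ and real $\theta$, it follows that
$$\mathbb E\big[F(\Phi)e^{i\theta T}\big]=\mathbb E\big[F(\Phi)e^{-\theta^2R/2}\big].$$
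The same identity holds on $G'$. By uniqueness of Laplace transforms, $(\Phi,R)$ and $(\Phi',R')$ have the same law.

*Step 2: transferring a solution.* On $G$, let the $b^j$ be the binary digits of $c$. Then $z=q(A_V)c$ has distinct integer entries. Set $y_v=1/(s-z_v)$ and $\tilde y_v=1/(t-z_v)$. This point $\omega$ has $R=0$.

By the support principle, some point $\omega'$ on $G'$ has $R'=0$ and $\Phi'=\Phi$. The equation $R'=0$ forces its first $\ell$ channels to take values in $\{0,1\}$. Thus $z'$ is an integer vector. It also forces $y'_v=1/(s-z'_v)$ and $\tilde y'_v=1/(t-z'_v)$.

*Step 3: reading off the isomorphism.* For every $a$, the equality $\Phi=\Phi'$ gives
$$\sum_{v\in V:\,x_v=a}\frac1{s-z_v}=\sum_{v\in V':\,x_v=a}\frac1{s-z'_v}.$$
Since $s$ is transcendental, this is an identity of rational functions. Comparing residues gives a feature-preserving bijection $\pi$ with $z'_{\pi(v)}=z_v$. As the $z_v$ are distinct, $z_r=z'_{r'}$ gives $\pi(r)=r'$.

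The third entry of $\Phi$ now gives
$$\sum_{u,v\in V}\frac{A_{uv}-A_{\pi(u)\pi(v)}}{(s-z_u)(t-z_v)}=0.$$
By algebraic independence, this is an identity of rational functions in two variables. The functions $1/((s-z_u)(t-z_v))$ are linearly independent, so every numerator vanishes. Hence $\pi$ is an isomorphism. □

## C LOWER ORDERS

We prove Theorem 3. By Theorem 1, $\kappa\ge k+1$ means agreement to degree $k$. Induction on terms shows that $\mathcal T_1$ is spanned by the vectors $B\xi^j$, and $\mathcal T_2$ by the vectors
$$B_0\big((B_1\xi^i)\circ(B_2\xi^j)\big),\tag{7}$$
where $B,B_0,B_1,B_2\in\mathcal A$.

**Part 1.** A unital subalgebra of $\mathbb R^U$ consists of the functions that are constant on the cells of some partition. It is $A$-invariant exactly when the partition is equitable. Thus $\mathcal T_0$ corresponds to the coarsest equitable partition that refines the mean features. This is the stable coloring.

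**Part 2.** The root values $(B\xi^j)_r$ form a centered Gaussian family with
$$\mathbb E\big[(B\xi^i)_r(C\xi^j)_r\big]=\delta_{ij}(BC^\top)_{rr}.$$
Also $t_r=\operatorname{diag}(t)_{rr}$ for $t\in\mathcal T_0$. Equality of root entries therefore gives agreement to degree one. Taking $C=I$ gives the converse.

**Part 3, sufficiency.** The maps $M\mapsto M_V$ and $M\mapsto M_{V'}$ are semisimple representations of $\mathcal B$, because $\mathcal B$ is closed under transposition. Over $\mathbb R$, finite-dimensional semisimple representations with equal traces are isomorphic. So some invertible $X$ satisfies $XM_V=M_{V'}X$ for all $M\in\mathcal B$.

Transposing shows that $X^\top X$ commutes with every $M_V$. Hence the orthogonal matrix $O=X(X^\top X)^{-1/2}$ satisfies $OM_VO^\top=M_{V'}$. Taking $M=\operatorname{diag}(\rho)$, and replacing $O$ by $-O$ if needed, gives $Oe_r=e_{r'}$.

Couple the noise by $\xi_{V'}=O\xi_V$. Root values of degrees zero and one then coincide. The value of (7) at $r$ is
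$$(\xi_V^i)^\top\big(B_1^\top\operatorname{diag}(B_0^\top\rho)B_2\big)_V\,\xi_V^j,$$
so root values of degree two coincide as well.

**Part 3, necessity.** Suppose the roots agree to degree two. By Lemma 1, $n=n'$, so $\dim\mathcal B\le2n^2$.

Consider words in the generators of $\mathcal B$ with at most $k$ factors of the form $\operatorname{diag}(C\rho)$. Their spans increase strictly with $k$ until they stabilize, so $k\le2n^2$ suffices. Since $I=\operatorname{diag}(J\rho)$ and the trace is cyclic, it is enough to treat
$$M=M_1\cdots M_k,\qquad M_i=\operatorname{diag}(C_i\rho)B_i,\qquad1\le k\le2n^2,$$
with $B_i,C_i\in\mathcal A$.

Use $k$ channels, indexed modulo $k$, and let $P^i=C_i^\top(\xi^i\circ B_i\xi^{i+1})\in\mathcal T_2$. Then $P^i_r=(\xi^i_V)^\top(M_i)_V\,\xi^{i+1}_V$. Integrating out the channels gives $\mathbb E\prod_iP^i_r=\operatorname{tr}M_V$. The same holds on $G'$, so the traces agree. □

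## D NON-GAUSSIAN NOISE

We prove Theorem 4. By Appendix A, it suffices to derive an isomorphism from agreement to degree two. Lemma 1 remains valid, so $n=n'$. Let $D_a$ be the diagonal indicator of the mean feature $a$. The array
$$\xi^i_r,\qquad(\xi^i_V)^\top M_V\,\xi^j_V\qquad(i,j\le f;\ \ M\in\{I,A\}\cup\{D_a\}_a)$$
has the same law as its counterpart on $G'$.

These arrays depend on the mean features only through the partition of $U$ that they induce. For fixed $n$, there are finitely many pairs of rooted graphs with such a partition. Equality of the laws for one $f$ implies equality for all smaller $f$. It is therefore enough to find an isomorphism when the laws agree for every $f$.

In that case, couple two infinite sequences of channels so that their arrays coincide almost surely. Fix an outcome on which the arrays coincide and the empirical distributions of both sequences converge weakly to $\mu^{\otimes n}$. The two sequences span $\mathbb R^n$ and have equal Gram matrices. So $\xi^i_{V'}=O\xi^i_V$ for all $i$, with a single orthogonal matrix $O$. It follows that $O$ preserves $\mu^{\otimes n}$, maps $e_r$ to $e_{r'}$, and intertwines the blocks of $A$ and of each $D_a$.

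We use the Darmois–Skitovich theorem (see Comon, 1994): if two linear forms in independent random variables are independent, then each variable with a nonzero coefficient in both is Gaussian. Since $\mu$ is not Gaussian, each column of $O$ has exactly one nonzero entry. So $O$ is a signed permutation matrix. Taking entrywise absolute values in the intertwining relations gives an isomorphism. □

## E EXAMPLES

### E.1 Proof of Proposition 1

All four graphs are vertex-transitive, so the choice of roots is immaterial. The prism and $K_{3,3}$ are both 3-regular, while $(A^3)_{rr}$ equals $2$ and $0$ respectively. Theorem 3 gives $\kappa=1$.

The rook's graph and the Shrikhande graph are 6-regular on 16 nodes and satisfy $A^2=4I+2J$. Thus $\mathcal A=\operatorname{span}\{I,A,J\}$, and Theorem 3 gives $\kappa\ge2$.

Work in one of these graphs, and let $D=\operatorname{diag}(Ae_r)$. The root value of $A(\xi^1\circ A\xi^1)$ is $(\xi^1)^\top DA\,\xi^1$. Its third cumulant is
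$$\operatorname{tr}\big((DA+AD)^3\big)=2\operatorname{tr}\big((DAD)^3\big)+6\operatorname{tr}(DADA^2).$$
The neighbors of the root induce two triangles in the rook's graph and a hexagon in the Shrikhande graph. The first trace on the right is therefore $12$ or $0$, while the second is $24$ in both graphs. Hence $\kappa=2$. □

### E.2 Proof of Theorem 5

**Construction.** Take a connected 3-regular graph $X$ on $N$ vertices and signs $\varepsilon\in\{\pm1\}^{V(X)}$. In this section $a,b$ denote vertices of $X$, and $E(a)$ is the set of edges at $a$.

For each $a$, the graph $G_\varepsilon$ has a fiber of four nodes,
$$F_a=\Big\{s\in\{\pm1\}^{E(a)}:\ \prod_{e\in E(a)}s_e=\varepsilon_a\Big\}.$$
For each edge $e=ab$, join $s\in F_a$ to $t\in F_b$ when $s_e=t_e$. Add a root adjacent to all nodes of one fixed fiber $F_{a_0}$. Give each fiber and the root its own mean feature vector, independent of $\varepsilon$.

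Every node of a fiber has two neighbors in each adjacent fiber. So $G_\varepsilon$ is connected, with $4N+1$ nodes and maximum degree seven. We compare two sign vectors with opposite products $\prod_a\varepsilon_a$.

Let $\mathbf 1_a$ be the indicator of $F_a$. Let $\chi_{a,e}$ equal $s_e$ at $s\in F_a$ and zero elsewhere. The vectors
$$e_r,\qquad\mathbf 1_a/2,\qquad\chi_{a,e}/2\tag{8}$$
form an orthonormal basis. For $e=ab$, the block of $A$ between $F_a$ and $F_b$ is $\frac12(\mathbf 1_a\mathbf 1_b^\top+\chi_{a,e}\chi_{b,e}^\top)$. Also $Ae_r=\mathbf 1_{a_0}$. Thus the matrix of $A$ in the basis (8) does not depend on $\varepsilon$.

**Agreement to degree two.** Consider the vectors on $U$ that are constant on each fiber, with equal values on corresponding fibers and on the two roots. They form an $A$-invariant algebra that contains $\mathcal T_0$ and $\rho$, and hence every $B\rho$ with $B\in\mathcal A$. So every generator of $\mathcal B$ has the same matrix on both graphs in the basis (8). Theorem 3(3) gives $\kappa\ge3$.

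**Separation at degree three.** Let $D_a\in\mathcal A$ be the diagonal indicator of the fibers over $a$. For $e=ab$, the matrix $M_{ab}=D_a(2A-J)D_b\in\mathcal A$ restricts to $\chi_{a,e}\chi_{b,e}^\top$ on each graph. With $u_{a,e}=\langle\chi_{a,e},\xi^1\rangle$, we have
$$M_{ab}\xi^1=u_{b,e}\chi_{a,e},\qquad\tfrac14M_{ab}M_{ba}\xi^1=u_{a,e}\chi_{a,e}.$$
Multiplying these vectors entrywise, summing over nodes and dividing by four gives the statistics
$$u_{a,e}u_{b,e}\quad(e=ab\in E(X)),\qquad\varepsilon_a\prod_{e\in E(a)}u_{a,e}\quad(a\in V(X)).$$
They have degree at most three. The product of all of them is $\prod_a\varepsilon_a\cdot\prod_{a,e}u_{a,e}^2$, which is almost surely positive on one graph and negative on the other. By Lemma 1, the roots do not agree to degree three. So $\kappa=3$.

**Moments.** Evaluate the expression defining a term $P$ of degree $k\ge1$ on every $G_\varepsilon$. Write both the noise and the value of $P$ in the basis (8). The new noise coordinates are again independent standard Gaussians.

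The signs enter the multiplication table of (8) only through
$$\chi_{a,e}\circ\chi_{a,e'}=\varepsilon_a\chi_{a,e''},\qquad E(a)=\{e,e',e''\}.$$
Applying $A$ or multiplying by a term of degree zero introduces no sign. A product of two terms of positive degree introduces at most one. By induction, the coefficients of $P$ are polynomials in $\varepsilon$ of degree at most $k-1$. The same is then true of $\mathbb E P_r$.

Negating coordinate $e=ab$ in both $F_a$ and $F_b$ is an isomorphism onto the graph with $\varepsilon_a$ and $\varepsilon_b$ negated. Since $X$ is connected, $\mathbb E P_r$ depends only on $\prod_a\varepsilon_a$. It thus has the form $\alpha+\gamma\prod_a\varepsilon_a$.

For $k\le N$, uniqueness of multilinear expansions gives $\gamma=0$. For $k=N+1$, the degree is odd and $\mathbb E P_r=0$. Terms of degree zero also agree. Now (5), applied at order $N+1$, shows that the means of the two embeddings differ by $O(\tau^{N+2})$.

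Products of output coordinates are again outputs of smooth MPNNs, so the same bound holds for the covariances. Finally, for Gaussians on $\mathbb R^w$,
$$W_2^2\big(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Sigma')\big)\le\|\mu-\mu'\|^2+\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\le\|\mu-\mu'\|^2+w\,\|\Sigma-\Sigma'\|_{\mathrm{op}}.$$
The right side is $O(\tau^{N+2})$, which completes the proof. □
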